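# Covariate Balancing With an Instrument and No First-Stage Model: A Sharp Threshold and the Exact Minimax Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average treatment effect identified by a binary instrument when the instrument propensity score and the first stage are arbitrary measurable functions of the covariates. The conditional law of instrument and treatment is known only to lie in a compact set $\mathcal Q$ of laws with nonzero first stage. Two structural outcome functions lie in a known bounded, convex, symmetric class with fat-shattering dimension $o(t^{-2})$, and the error variance is bounded. Under a nondegeneracy condition, which holds whenever the first stage has one sign, we find the exact asymptotic minimax risk for the sample-average effect. It is the largest efficiency bound over the *convex hull* of $\mathcal Q$. If the hull contains a law under which instrument and treatment are independent, no estimator is uniformly consistent. For instrument propensities in $[\eta,1-\eta]$ and first stages of at least $c$, root-$N$ estimation is therefore possible exactly when $(1-\eta)(1-c)<1/2$. In the possible case, the minimax risk is attained by outcome-free balancing weights that are built one unit at a time. With Euclidean covariates, the same estimator attains the Wang–Tchetgen Tchetgen efficiency bound at every fixed distribution. An augmented version gives valid inference with $p$ regressors when the outcome functions are $s$-sparse and $s\log p=o(\sqrt N)$, under eigenvalue and bounded-error conditions.

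*Key words and phrases:* Average treatment effect, covariate balancing, instrumental variable, minimax risk, Simpson's paradox, unmeasured confounders.

## 1. Introduction

Wang and Tchetgen Tchetgen (2018) gave no-interaction conditions under which a binary instrument identifies the average treatment effect (ATE) as an average of conditional Wald ratios. Ai, Huang and Zhang (2022), building on Chan, Yam and Zhang (2016), showed that a weighted mean of the outcomes estimates this average efficiently. Their weights come from two rounds of covariate balancing, one for the instrument propensity score and one for the first stage. Both functions must be approximable by $K$ basis functions with error $o(N^{-1/2})$, where $K=o(N^{1/5})$. Their supplement reports that the estimator breaks down with ten covariates, and leaves the high-dimensional case open.

When all confounders are measured, balancing needs no such approximation. Athey, Imbens and Wager (2018) and Hirshberg and Wager (2021) obtained root-$N$ inference from restrictions on the outcome regression alone. Their weights may depend on the realized treatments in any way, because the regression errors have mean zero given all treatments. With an endogenous treatment this argument fails. The balancing equations contain each unit's treatment, so the weights that solve them are correlated with that unit's error. The same mechanism causes the many-instrument bias of two-stage least squares (Angrist, Imbens and Krueger (1999)).

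Cross-fitting removes this correlation, but the weights must then balance new data. Accordingly, debiased estimators rely on a function class or a convergence rate for the weights (Chernozhukov et al. (2018); Bennett et al. (2022)). The high-dimensional results of Sun and Tan (2020) and Liu, Wang and Wang (2023) concern the local ATE, which is a ratio of two unconfounded effects.

This paper determines when balancing with an instrument can dispense with any model for the weights, and what that costs. We assume known pointwise bounds on the law of instrument and treatment, and we restrict the complexity of the outcome functions only. There are three findings.

1. Suppose that no mixture of the permitted laws has a zero first stage. Then there are weights that balance the realized treatments although no weight depends on its own unit's treatment. For convex outcome classes with fat-shattering dimension $o(t^{-2})$, they give an efficient estimator and, under moment conditions, uniformly valid intervals. No outcome model is fitted (Theorems 1–3).
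2. Under a mild nondegeneracy assumption, the mixture condition is necessary even for uniform consistency. When it holds, the least informative mixture gives the exact minimax constant (Theorem 4). This constant can exceed every efficiency bound in the model by an arbitrarily large factor.
3. Under the mixture condition and standard regularity conditions, the sparsity requirement of Athey, Imbens and Wager (2018) suffices with an instrument. Neither the first stage nor the instrument propensity score has to be sparse or consistently estimated (Theorem 5).

Several tools are borrowed. The fixed-point step is that of defensive forecasting (Vovk, Takemura and Shafer (2005)), and the use of random signs for future units follows Rakhlin, Shamir and Sridharan (2012). Deshpande et al. (2018) used sequential weights to keep a martingale structure in adaptive linear regression. Our bias bound uses an offset process in the spirit of Liang, Rakhlin and Sridharan (2015), together with a lemma of Alon et al. (2021). Hiding a mixture in a rich covariate goes back to Robins and Ritov (1997). Mou, Wainwright and Bartlett (2022) used shattered sets for lower bounds with a known propensity score.

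Section 2 sets out the model. Section 3 constructs the estimator, and Section 4 treats inference. Section 5 gives the minimax risk, Section 6 covers high-dimensional covariates, and Section 7 concludes. The proofs are in the Appendix.

## 2. Basic Framework

We observe $N$ independent copies of $(X,Z,D,Y)$. Here $Z\in\{0,1\}$ is the instrument, $D\in\{0,1\}$ is the treatment, and $Y=Y(D)$ is the outcome. The covariate $X$ has an arbitrary distribution on a standard Borel space $\mathcal X$. Write

$$f(z|x)=P(Z=z|X=x),\quad p_z^D(x)=\mathbb E[D|Z=z,X=x],\quad p_z^Y(x)=\mathbb E[Y|Z=z,X=x],$$

and let $\delta^D=p_1^D-p_0^D$, $\delta^Y=p_1^Y-p_0^Y$ and $\delta=\delta^Y/\delta^D$.

Let $U$ be an unmeasured confounder with $Z\perp U\mid X$ and $\{Y(0),Y(1)\}\perp(Z,D)\mid(X,U)$. Suppose that, given $X$, either the additive effect of $Z$ on $D$ or that of $D$ on $Y$ does not vary with $U$. Wang and Tchetgen Tchetgen (2018) proved that the ATE then equals $\tau=\mathbb E[\delta(X)]$. We also consider the sample-average effect $\tau_N=N^{-1}\sum_i\delta(X_i)$.

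Define the structural outcome functions $h_0=p_0^Y-\delta p_0^D$ and $h_1=h_0+\delta$. Then

$$Y=h_D(X)+\varepsilon,\qquad \mathbb E[\varepsilon|Z,X]=0. \tag{2.1}$$

Under the second no-interaction condition, $h_d(x)=\mathbb E[Y(d)|X=x]$. The efficient influence function in the nonparametric model is

$$\varphi_{eff}=w^*(Z,X)\,\varepsilon+\delta(X)-\tau,\qquad w^*(z,x)=\frac{2z-1}{f(z|x)\delta^D(x)},$$

and the efficiency bound is $V_{eff}=\mathbb E[\varphi_{eff}^2]$.

Let $q_x$ be the law of $(Z,D)$ given $X=x$, viewed as a vector in $\mathbb R^4$. For any law $q$ on $\{0,1\}^2$, let $f_q(z)$ and $\delta_q^D$ be its instrument probabilities and its first stage. The $2\times2$ matrix $M_q=\{q(z,d)\}$, with rows indexed by $z$, has determinant

$$\mathrm{Cov}_q(Z,D)=f_q(0)f_q(1)\delta_q^D.$$

Put

$$V(q)=\frac1{f_q(0)f_q(1)(\delta_q^D)^2}\in(0,\infty].$$

If the errors have constant conditional variance $\sigma^2$, then $V_{eff}=\sigma^2\mathbb E[V(q_X)]+\mathrm{Var}\{\delta(X)\}$.

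**Assumption 1.** *The functions $h_0,h_1$ belong to a known convex class $\mathcal F$ of functions from $\mathcal X$ to $[-1,1]$, with $\mathcal F=-\mathcal F$ and $1\in\mathcal F$. Moreover, $\mathbb E[\varepsilon^2|Z,X]\le\sigma^2$.*

**Assumption 2.** *There are known compact convex sets $\mathcal C(x)$ of laws and a known $L<\infty$ such that $q_x\in\mathcal C(x)$, and $|\mathrm{Cov}_q(Z,D)|\ge1/L$ for all $q\in\mathcal C(x)$ and all $x$.*

Assumption 2 imposes no regularity on the map $x\mapsto q_x$. Its substance is convexity. It holds if $f(1|x)\in[\eta,1-\eta]$ and $\delta^D(x)\ge c$ for known $\eta,c>0$, and any one of the following is true:

- The function $f(1|x)$ is known, as in an encouragement trial.
- Noncompliance is one-sided, so that $p_0^D=0$.
- The bounds satisfy $(1-\eta)(1-c)<1/2$; see Corollary 1.

It also holds, conditionally on a separate sample, if that sample yields an estimate $\check q_x$ with $|\mathrm{Cov}_{\check q_x}|$ bounded below and $\|\check q_x-q_x\|_1\le|\mathrm{Cov}_{\check q_x}|/2$ for all $x$. One then takes $\mathcal C(x)$ to be the corresponding ball.

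Let $\mathrm{fat}(t)$ be the largest $k$ for which there are points $x_1,\dots,x_k$ with

$$[-t,t]^k\subset\{(g(x_1),\dots,g(x_k)):g\in\mathcal F\}.$$

This is the fat-shattering dimension of a convex symmetric class. It is $o(t^{-2})$ as $t\to0$ for every class with a finite uniform entropy integral. Hölder balls on $[0,1]^r$ of smoothness above $r/2$ are an example.

Throughout, $\|\cdot\|_2$ applied to a random variable is its $L^2$ norm. We assume that $\mathcal F$ is pointwise separable and that $\mathcal C(\cdot)$ is measurable, and we make all selections measurably.

## 3. Point Estimation

We estimate $\tau$ by

$$\hat\tau=\frac1N\sum_{i=1}^N w_iY_i .$$

Let $A(d)=(1-d,d)^\top$, $A_i=A(D_i)$, $e=(-1,1)^\top$ and $h=(h_0,h_1)^\top$. By (2.1),

$$\hat\tau-\tau_N=\frac1N\sum_{i=1}^N(w_iA_i-e)^\top h(X_i)+\frac1N\sum_{i=1}^Nw_i\varepsilon_i. \tag{3.1}$$

We let $w_i$ depend on all covariates, on $Z_i$, and on $(Z_k,D_k)$ for $k<i$. The last sum in (3.1) is then a martingale. The task is to make the first sum small under this restriction.

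### 3.1 Weights from forecasts

For $a\in\mathbb R^2$ and a law $q$ with $M_q$ invertible, let $w_q(\cdot\,;a)$ be the solution of

$$\sum_{z,d}q(z,d)\,w_q(z;a)A(d)=a. \tag{3.2}$$

In particular, $w_q(z;e)=(2z-1)/\{f_q(z)\delta_q^D\}$, and its second moment under $q$ is $V(q)$. By Cramer's rule, $|w_q(z;a)|\le L\|a\|_\infty$ on $\mathcal C(x)$.

Unit $i$ will receive the weight implied by a forecast $\hat q_i\in\mathcal C(X_i)$, made before $(Z_i,D_i)$ is examined. Under the forecast, the unit's contribution to the imbalance has mean zero. The next lemma shows that suitable forecasts control the imbalance as well as correct ones are guaranteed to.

**Lemma 1.** *Let Assumption 2 hold, and fix the covariates of units $1,\dots,n$. Let $m_i(q;z,d)\in[-B,B]^k$ be continuous in $q\in\mathcal C(X_i)$, with $\sum_{z,d}q(z,d)m_i(q;z,d)=0$. This function may depend on the instruments and treatments of earlier units. Let $U_0,\dots,U_n$ be continuous functions such that*

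$$\mathbb E\,U_i(m_1,\dots,m_{i-1},\xi)\le U_{i-1}(m_1,\dots,m_{i-1}) \tag{3.3}$$

*for all arguments and every mean-zero random vector $\xi\in[-B,B]^k$. Then one can successively choose $\hat q_i\in\mathcal C(X_i)$ and set $m_i=m_i(\hat q_i;Z_i,D_i)$, in such a way that*

$$\max_{q\in\mathcal C(X_i)}\sum_{z,d}q(z,d)\,U_i\{m_1,\dots,m_{i-1},m_i(\hat q_i;z,d)\}\le U_{i-1}(m_1,\dots,m_{i-1}). \tag{3.4}$$

*Any such choice gives $\mathbb E[U_n(m_1,\dots,m_n)|X_1,\dots,X_n]\le U_0$.*

### 3.2 Construction of the estimator

Split the sample into $J$ groups of size $n=N/J$, and treat each group separately. If $J$ does not divide $N$, dropping fewer than $J$ units changes none of the limits below. Within a group, form consecutive blocks $I_1,I_2,\dots$, each containing half of the remaining units, rounded up. The last block has one unit, and the block after it is taken to be empty.

*Targets.* Unit $i$ has a target $a_i=e+b_i$ with $\|b_i\|_\infty\le1/J$. Its weight and its deviation from the target are

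$$w_i=w_{\hat q_i}(Z_i;a_i),\qquad v_i=w_iA_i-a_i.$$

Set $b_i=0$ on $I_1$. When block $I_l$ is complete, choose the corrections $b_k$, $k\in I_{l+1}$, to attain

$$\Phi_l=\min_{\|b_k\|_\infty\le1/J}\ \sup_{g\in\mathcal F^2}\Big\{\sum_{i\in I_l}v_i^\top g(X_i)+\sum_{k\in I_{l+1}}b_k^\top g(X_k)\Big\}. \tag{3.5}$$

Thus each block offsets the imbalance left by the previous one.

*Moments.* Let $\tilde q_i$ be any law, called the pilot, computed from $X_i$ and from $(X_k,Z_k,D_k)$ for the earlier units in the group. All groups use the same rule. Let $\mathbf 1_{zd}$ be the point mass at $(z,d)$, and define

$$m_i(q;z,d)=\begin{pmatrix}w_q(z;a_i)A(d)-a_i\\ (\tilde q_i-q)^\top(\mathbf 1_{zd}-q)\\ w_q(z;e)^2-V(q)\end{pmatrix}\in\mathbb R^4. \tag{3.6}$$

This vector has mean zero under $q$. Since $L\ge4$, its coordinates are bounded by $B=L^2$. The first two coordinates of $m_i$ form $v_i$. The third keeps the forecasts about as accurate as the pilot, and the fourth controls the variance.

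*Forecasts.* Define

$$\Pi(m_1,\dots,m_n)=\Big(\sum_l\Phi_l\Big)^2+\frac1n\Big(\sum_im_{i3}\Big)^2+\frac1n\Big(\sum_im_{i4}\Big)^2 .$$

Let $\xi_1,\dots,\xi_n\in\mathbb R^4$ have independent coordinates equal to $\pm4B$ with equal probability. Choose $\hat q_i$ by (3.4), with

$$U_i(m_1,\dots,m_i)=\mathbb E_\xi\,\Pi(m_1,\dots,m_i,\xi_{i+1},\dots,\xi_n). \tag{3.7}$$

The outcomes play no part in this construction.

### 3.3 Large sample properties

Let $V^*=\sup_x\max_{q\in\mathcal C(x)}V(q)$, and let $e_N^2=n^{-1}\sum_{i\le n}\mathbb E\|\tilde q_i-q_{X_i}\|^2$ be the error of the pilot. With $F_N(t)=\min\{N,\mathrm{fat}(t)\}$, define

$$\Psi_N=\int_0^1F_N(t)\Big\{3+\log\frac N{F_N(t)}\Big\}^3dt,\qquad \Delta_N=\frac{J^3\Psi_N}{\sqrt N}.$$

**Theorem 1.** *Under Assumptions 1 and 2, the weights exist and satisfy $|w_i|\le2L$. For a constant $C$ that depends only on $L$,*

$$\Big\|\sup_{g\in\mathcal F^2}\Big|\frac1{\sqrt N}\sum_{i=1}^N(w_iA_i-e)^\top g(X_i)\Big|\,\Big\|_2\le C\Delta_N, \tag{3.8}$$

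$$\Big(\frac1N\sum_{i=1}^N\mathbb Ew_i^2\Big)^{1/2}\le(V^*+C\Delta_N)^{1/2}+\frac LJ, \tag{3.9}$$

$$\frac1N\sum_{i=1}^N\mathbb E\{w_i-w^*(Z_i,X_i)\}^2\le C(e_N^2+\Delta_N+J^{-2}). \tag{3.10}$$

*Moreover, $\Psi_N=O(\sqrt N)$ if $\mathrm{fat}(t)=O(t^{-2})$, and $\Psi_N=o(\sqrt N)$ if $\mathrm{fat}(t)=o(t^{-2})$.*

**Assumption 3.** *$\mathrm{fat}(t)=o(t^{-2})$, and $J\to\infty$ slowly enough that $\Delta_N\to0$.*

The choice of $J$ depends only on $N$ and $\mathcal F$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Uniformly over the distributions that satisfy Assumptions 1 and 2, $N\,\mathbb E(\hat\tau-\tau_N)^2\le\sigma^2V^*+o(1)$.*

*(b) At every fixed distribution for which $e_N\to0$,*

$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i=1}^N\varphi_{eff,i}+o_p(1)\xrightarrow{d}N(0,V_{eff}).$$

No rate is required of the pilot. If $\mathcal X\subset\mathbb R^r$, a histogram pilot has $e_N\to0$ under every distribution (Györfi et al. (2002), Theorem 4.2). Part (b) then holds throughout the model.

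## 4. Variance Estimation

Let $\hat\tau_j$ be the mean of $w_iY_i$ in group $j$. These group estimates are independent and identically distributed, which suggests

$$\hat V=\frac n{J-1}\sum_{j=1}^J(\hat\tau_j-\hat\tau)^2 .$$

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $\mathbb E[\varepsilon^2|Z,X]\ge\sigma_0^2>0$ and $\mathbb E[\varepsilon^4|Z,X]\le\kappa<\infty$. Then, for any pilot and uniformly over these distributions,*

$$\sqrt{N/\hat V}\,(\hat\tau-\tau)\xrightarrow{d}N(0,1).$$

*At a fixed distribution with $e_N\to0$, we also have $\hat V\xrightarrow{p}V_{eff}$.*

## 5. The Minimax Risk

Suppose now that all we know about assignment is that $q_x\in\mathcal Q$ for every $x$. The set $\mathcal Q$ need not be convex. Define

$$R_N=\inf_{\hat\tau}\sup_P\mathbb E_P(\hat\tau-\tau_N)^2,\qquad V^*(\mathcal Q)=\sup_{q\in\mathrm{conv}\,\mathcal Q}V(q).$$

The infimum is over all estimators. The supremum in $R_N$ is over all $P$ that satisfy Assumption 1, with a fixed $\sigma>0$, and have $q_X\in\mathcal Q$.

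**Assumption 4.** *The space $\mathcal X$ is infinite. The set $\mathcal Q$ is compact, and $\mathrm{Cov}_q(Z,D)\ne0$ on $\mathcal Q$. For neither value of $z$ does $\mathcal Q$ contain both a law with $P(D=1|Z=z)=0$ and a law with $P(D=1|Z=z)=1$.*

The last condition is automatic if $\delta_q^D$ has one sign on $\mathcal Q$, or if all cell probabilities are positive. Under Assumption 4 the instrument is strong at every covariate value, and $V_{eff}$ is bounded over the model.

**Theorem 4.** *Let Assumption 4 hold, and let $\mathcal F$ be as in Assumption 1.*

*(a) If some mixture of laws in $\mathcal Q$ makes $Z$ and $D$ independent, that is, if $V^*(\mathcal Q)=\infty$, then $\inf_NR_N>0$.*

*(b) If $V^*(\mathcal Q)<\infty$ and $\mathrm{fat}(t)=o(t^{-2})$, then*

$$\lim_{N\to\infty}NR_N=\sigma^2V^*(\mathcal Q).$$

*The limit is attained by the estimator of Theorem 2 with $\mathcal C(x)=\mathrm{conv}\,\mathcal Q$.*

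*(c) If $V^*(\mathcal Q)<\infty$ and the pair $(f_q(1),\delta_q^D)$ is not constant on $\mathcal Q$, then $R_N=O(1/N)$ if and only if $\mathrm{fat}(t)=O(t^{-2})$.*

The lower bounds use only distributions generated by the causal model of Section 2. Those in (a) and (b) even use constant functions $h_0$ and $h_1$. Since $\mathbb E(\tau_N-\tau)^2\le4/N$, the conclusions on consistency and on the root-$N$ rate apply to $\tau$ as well. The case excluded in (c) is the one in which the weight $w^*$ is known.

**Corollary 1.** *Let $\mathcal Q=\{q:\eta\le f_q(1)\le1-\eta,\ \delta_q^D\ge c\}$, with $0<\eta<1/2$ and $0<c\le1$. Then $V^*(\mathcal Q)<\infty$ if and only if*

$$(1-\eta)(1-c)<\tfrac12 .$$

*If this holds and $c\le1/2$, then*

$$V^*(\mathcal Q)=\frac4{\{1-2(1-\eta)(1-c)\}^2}.$$

The cause is Simpson's paradox. Suppose half of the population has $(f(1|x),p_0^D,p_1^D)=(1-\eta,0,c)$, and the other half has $(\eta,1-c,1)$. Each half has first stage $c$, but the pooled first stage is $1-2(1-\eta)(1-c)$. If the halves are finely interleaved in the covariate space, the sample cannot separate them.

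For $\eta=c=0.3$, the largest value of $V$ on $\mathcal Q$ is about $53$, whereas $V^*(\mathcal Q)=10{,}000$. For $\eta=0.3$ and $c=0.28$, no estimator is uniformly consistent.

Part (a) also shows that balance alone certifies nothing when the treatment is endogenous. The bounded weights $w^*$ balance the constants to order $N^{-1/2}$ under every distribution in the model. Well-balanced weights therefore exist even when a constant effect cannot be estimated.

## 6. High-Dimensional Covariates

In this section Assumptions 1 and 3 are replaced by the following condition. The distribution may change with $N$, while $L,\phi,\sigma_0$ and $\sigma$ stay fixed.

**Assumption 5.** *For a known dictionary $u(x)\in[-1,1]^p$ with first element $1$, we have $h_d=\beta_d^\top u$. The vector $\beta=(\beta_0^\top,\beta_1^\top)^\top$ has at most $s\ge1$ nonzero entries. The smallest eigenvalue of $\Sigma=\mathbb E[u(X)u(X)^\top]$ is at least $\phi>0$. The errors satisfy $|\varepsilon|\le\sigma$ for a known $\sigma$, and $\mathbb E[\varepsilon^2|Z,X]\ge\sigma_0^2>0$. Finally, $p\to\infty$, $J\to\infty$ and $Js\log p/\sqrt N\to0$.*

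A suitable $J$ exists whenever $s\log p=o(\sqrt N)$.

Let $u_i=u(X_i)$. Let $W_q(z)\in\mathbb R^2$ have entries $w_q\{z;(1,0)^\top\}$ and $w_q\{z;(0,1)^\top\}$. Let $m_i(q;z,d)$ list the entries of

$$\{W_q(z)A(d)^\top-I_2\}\otimes u_iu_i^\top,$$

together with $(\tilde q_i-q)^\top(\mathbf 1_{zd}-q)$. These $k=4p^2+1$ coordinates have mean zero under $q$ and are bounded by $B$. In each group, choose the forecasts by (3.4), with

$$U_i=\frac1\rho\log\sum_{a=1}^k2\cosh\Big(\rho\sum_{i'\le i}m_{i'a}\Big)+\frac{(n-i)\rho B^2}2,\qquad \rho^2=\frac{2\log(2k)}{nB^2}.$$

Put $W_i=W_{\hat q_i}(Z_i)$ and $w_i=e^\top W_i$. Following Candès and Tao (2007), let $\hat\beta$ minimize $\|b\|_1$ subject to

$$\Big\|\frac1N\sum_{i=1}^N(W_i\otimes u_i)\{Y_i-(A_i\otimes u_i)^\top b\}\Big\|_\infty\le\nu:=2L\sigma\sqrt{\frac{\log(2p)}N}, \tag{6.1}$$

with $\hat\beta=0$ if the constraint is infeasible. Let $\hat\tau_j$ be the mean in group $j$ of

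$$(e\otimes u_i)^\top\hat\beta+w_i\{Y_i-(A_i\otimes u_i)^\top\hat\beta\}.$$

Let $\hat\tau$ be the average of the $\hat\tau_j$, and define $\hat V$ as in Section 4.

**Theorem 5.** *Under Assumptions 2 and 5, $\hat\tau-\tau=O_p(N^{-1/2})$ and $\sqrt{N/\hat V}(\hat\tau-\tau)\xrightarrow{d}N(0,1)$, uniformly over the model and for any pilot. If also $e_N\to0$, then $\sqrt N(\hat\tau-\tau)=N^{-1/2}\sum_i\varphi_{eff,i}+o_p(1)$.*

## 7. Concluding Remarks

Without a model for assignment, the strength of an instrument is that of the weakest mixture of the laws the analyst allows. If that strength is positive, and the outcome functions satisfy the complexity conditions above, sequential balancing gives root-$N$ inference. If it is zero, even constant outcome functions do not help.

The results have two limitations. We require the first stage to be bounded away from zero, whereas Ai, Huang and Zhang (2022) impose inverse-moment conditions. Also, evaluating (3.7) for a general class involves an expectation of convex programs, and we make no claim about its computational cost or its small-sample performance. The criterion in Section 6 has a closed form, and each forecast there requires a search in three dimensions.

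## Appendix

### A.1 Proof of Lemma 1

We use the following inequality of Fan (1972). Let $\mathcal C$ be compact and convex. Let $G(q',q)$ be continuous in $q'$ and concave in $q$, with $G(q,q)\le0$ on $\mathcal C$. Then some $\hat q\in\mathcal C$ satisfies $G(\hat q,q)\le0$ for all $q\in\mathcal C$.

Apply it to

$$G(q',q)=\sum_{z,d}q(z,d)U_i\{m_1,\dots,m_{i-1},m_i(q';z,d)\}-U_{i-1}(m_1,\dots,m_{i-1}).$$

This function is affine in $q$, and (3.3) gives $G(q,q)\le0$. Hence (3.4) has a solution.

Given the covariates and the earlier units, $(Z_i,D_i)$ has law $q_{X_i}\in\mathcal C(X_i)$. By (3.4), $U_i(m_1,\dots,m_i)$ is therefore a supermartingale. □

### A.2 Two auxiliary lemmas

For $v\ge1$ let $\psi_k(v)=(v\wedge k)[2+\log\{k/(v\wedge k)\}]^2$. This function is nondecreasing in $v$ and in $k$. A family $\mathcal G\subset\{0,1,*\}^k$ *shatters* a set of coordinates if every $0$–$1$ pattern on that set occurs in $\mathcal G$. The next lemma is due to Alon et al. (2021). We include their argument to obtain the dependence on $k/v$ that we need.

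**Lemma 2.** *Suppose $\mathcal G$ shatters no set of more than $v$ coordinates, where $1\le v\le k$. Then there is $\mathcal S\subset\{0,1\}^k$ with $\log|\mathcal S|\le2\psi_k(v)$, such that every element of $\mathcal G$ agrees with some element of $\mathcal S$ wherever it is not $*$.*

*Proof.* Let $\mathrm{sh}(\mathcal H)$ be the number of sets shattered by $\mathcal H$, and let $\mathcal H_{i,b}=\{y\in\mathcal H:y_i=b\}$. A set shattered by $\mathcal H_{i,0}$ or $\mathcal H_{i,1}$ omits $i$ and is shattered by $\mathcal H$. If both shatter it, then $\mathcal H$ also shatters its union with $\{i\}$. Hence

$$\mathrm{sh}(\mathcal H)\ge\mathrm{sh}(\mathcal H_{i,0})+\mathrm{sh}(\mathcal H_{i,1}).$$

Given $y\in\mathcal G$, start with $\mathcal H=\mathcal G$ and scan $i=1,\dots,k$. Let $b$ maximize $\mathrm{sh}(\mathcal H_{i,b})$, taking $b=0$ in a tie. If $y_i=1-b$, output $1-b$, replace $\mathcal H$ by $\mathcal H_{i,1-b}$, and call $i$ a correction. Otherwise output $b$.

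The output agrees with $y$ off its stars and is determined by the set of corrections. Each correction at least halves $\mathrm{sh}(\mathcal H)$, which stays positive because $y\in\mathcal H$. Put $\ell=1+\log(k/v)$. Since $\log\mathrm{sh}(\mathcal G)\le v\ell$, there are at most $v'=\min(k,2v\ell)$ corrections, and $v'\ge v$. The logarithm of the number of outputs is thus at most $v'\{1+\log(k/v')\}\le2v\ell^2$. □

**Lemma 3.** *Let $\omega_1,\dots,\omega_k$ be independent random signs. For any points $x_1,\dots,x_k$ and any $0<\theta\le1$, each of the variables*

$$\sup_{g\in\mathcal F}\sum_i\{\omega_ig(x_i)-\theta|g(x_i)|\},\qquad \sup_{g\in\mathcal F}\sum_i(\omega_i-\theta)|g(x_i)|$$

*has $L^2$ norm at most $C\theta^{-2}\int_0^1\psi_k\{\mathrm{fat}(t)\}dt$, where $C$ is universal.*

*Proof.* Write $g_i=g(x_i)$ and $\vartheta=\theta/2$. We have $g=g^+-(-g)^+$, $|g|=g^++(-g)^+$ and $\mathcal F=-\mathcal F$. It therefore suffices to bound

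$$T=\sup_{g\in\mathcal F}\sum_i(\omega_i-2\vartheta)g_i^+\ge0 .$$

Fix $t\in(0,1)$. Code coordinate $i$ of $g$ as $1$ if $g_i\ge(1+\vartheta)t$, as $0$ if $g_i\le t$, and as $*$ otherwise. Suppose the coded family shatters a set. For each sign pattern on that set, take half the difference of the functions that realize the pattern and its opposite. This is a member of $\mathcal F$ with the given signs and with absolute values at least $\vartheta t/2$. The convex hull of these finitely many vectors has support function at least $(\vartheta t/2)\|\cdot\|_1$, so it contains the cube of radius $\vartheta t/2$. The shattered set thus has at most $\mathrm{fat}(\vartheta t/2)$ elements.

Lemma 2 gives a family $\mathcal S_t$ of subsets of $\{1,\dots,k\}$ with $\log|\mathcal S_t|\le2\psi_k\{\mathrm{fat}(\vartheta t/2)\}$. For each $g$, some $S\in\mathcal S_t$ satisfies

$$\{i:g_i\ge(1+\vartheta)t\}\subset S\subset\{i:g_i>t\}.$$

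Consequently,

$$H_t(g):=\sum_i(\omega_i-\vartheta)1\{g_i>t\}-\#\{i:t<g_i<(1+\vartheta)t\}\le\max_{S\in\mathcal S_t}\sum_{i\in S}(\omega_i-\vartheta).$$

For every $S$ we have $\mathbb E\exp\{2\vartheta\sum_{i\in S}(\omega_i-\vartheta)\}\le1$. The maximum therefore exceeds $(\log|\mathcal S_t|+y)/(2\vartheta)$ with probability at most $\exp(-y)$. Since $H_t(0)=0$ and $\psi_k\ge1$, it follows that

$$\Big\|\sup_gH_t(g)\Big\|_2\le C\vartheta^{-1}\psi_k\{\mathrm{fat}(\vartheta t/2)\}.$$

Finally, $\int_0^11\{g_i>t\}dt=g_i^+$ and $\int_0^11\{t<g_i<(1+\vartheta)t\}dt\le\vartheta g_i^+$. Hence $T\le\int_0^1\sup_gH_t(g)\,dt$. Minkowski's inequality and a change of variable complete the proof. □

### A.3 Proof of Theorem 1

**Existence.** Apply the minimax theorem to the bilinear problem (3.5). It gives

$$\Phi_l=\sum_{a=1}^2\sup_{g\in\mathcal F}\Big\{\sum_{i\in I_l}v_{ia}g(X_i)-\frac1J\sum_{k\in I_{l+1}}|g(X_k)|\Big\}. \tag{A.1}$$

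So $\Phi_l$ is nonnegative and convex, and $\Pi$ and the $U_i$ are convex and continuous.

Let $G$ be convex on $\mathbb R^4$, let $m\in[-B,B]^4$ have mean zero, and let $\mathbf e_a$ be the coordinate vectors. With independent signs $\omega=(\omega_1,\dots,\omega_4)$,

$$\mathbb EG(m)\le\frac14\sum_a\mathbb EG(4m_a\mathbf e_a)\le\frac14\sum_a\mathbb EG(4B\omega_a\mathbf e_a)\le\mathbb EG(4B\omega).$$

The first and last steps are Jensen's inequality. The middle step bounds a convex function on $[-B,B]$ by its chord. This proves (3.3), so Lemma 1 applies. Since $\|a_i\|_\infty\le2$, we have $|w_i|\le2L$.

**The bound on $\mathbb EU_0$.** Let $n_l=|I_l|$, and evaluate (A.1) at the vectors $\xi_i$. The last block contributes at most $8B$.

For any other block, $n_l\le3n_{l+1}$. Split $I_l$ into at most three parts, each of size at most $n_{l+1}$, and give each part one third of the penalty in (A.1). For a part with covariates $X_1,\dots,X_k$, keep only the penalty terms of $k$ units $X_1',\dots,X_k'$ in $I_{l+1}$. With $\theta=1/(24BJ)$, the contribution of this part for a given $a$ is at most $4B$ times

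$$\sup_g\sum_{i\le k}\{\omega_ig(X_i)-\theta|g(X_i)|\}+\theta\sup_g\sum_{i\le k}\{|g(X_i)|-2|g(X_i')|\}. \tag{A.2}$$

Lemma 3 bounds the first term. The summand in the second term equals

$$\tfrac32\{|g(X_i)|-|g(X_i')|\}-\tfrac12\{|g(X_i)|+|g(X_i')|\}.$$

Exchanging $X_i$ and $X_i'$ at random leaves the joint law unchanged and multiplies the first bracket by a random sign. The second supremum is nonnegative, so its $L^2$ norm is at most

$$3\Big\|\sup_g\sum_i(\omega_i-\tfrac13)|g(X_i)|\Big\|_2,$$

and Lemma 3 applies again. Therefore $\|\Phi_l(\xi)\|_2\le CJ^2\int_0^1\psi_{n_l}\{\mathrm{fat}(t)\}dt$.

To sum over $l$, use $n_l\le2^{1-l}N$ and let $v=F_N(t)$. The blocks with $2^{1-l}N\le v$ contribute at most $8v$ to $\sum_l\psi_{n_l}(v)$. There are at most $1+\log_2(N/v)$ other blocks, and each contributes at most $\psi_N(v)$. Since $\Psi_N\ge1$, we obtain $\|\sum_l\Phi_l(\xi)\|_2\le CJ^2\Psi_N$. The other two terms of $\Pi(\xi)$ have total expectation $32B^2$. By Lemma 1,

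$$\mathbb E\,\Pi(m_1,\dots,m_n)\le CJ^4\Psi_N^2. \tag{A.3}$$

**Proof of (3.8).** We have $w_iA_i-e=v_i+b_i$, with $b_i=0$ on $I_1$. Within a group, for every $g\in\mathcal F^2$,

$$\sum_i(w_iA_i-e)^\top g(X_i)=\sum_l\Big\{\sum_{i\in I_l}v_i^\top g(X_i)+\sum_{k\in I_{l+1}}b_k^\top g(X_k)\Big\}\le\sum_l\Phi_l.$$

By symmetry of $\mathcal F$, the same bound holds for the absolute value. Apply (A.3) and add over the $J$ groups.

**Proof of (3.9).** By (A.3),

$$\Big|\frac1n\sum_i\mathbb Em_{ia}\Big|\le\frac{CJ^2\Psi_N}{\sqrt n}\le C\Delta_N,\qquad a=3,4. \tag{A.4}$$

For $a=4$ this gives $n^{-1}\sum_i\mathbb Ew_{\hat q_i}(Z_i;e)^2\le V^*+C\Delta_N$. The claim follows because $|w_i-w_{\hat q_i}(Z_i;e)|\le L/J$.

**Proof of (3.10).** Conditioning on the covariates and the past gives

$$2\,\mathbb Em_{i3}=2\,\mathbb E(\tilde q_i-\hat q_i)^\top(q_{X_i}-\hat q_i)\ge\mathbb E\|\hat q_i-q_{X_i}\|^2-\mathbb E\|\tilde q_i-q_{X_i}\|^2.$$

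By (A.4), $n^{-1}\sum_i\mathbb E\|\hat q_i-q_{X_i}\|^2\le e_N^2+C\Delta_N$. The map $q\mapsto M_q^{-1}$ is Lipschitz on $\mathcal C(x)$, with a constant that depends only on $L$. Since $w^*(z,x)=w_{q_x}(z;e)$, the claim follows.

**The order of $\Psi_N$.** The function $\gamma(a)=a\{3+\log(1/a)\}^3$ increases on $(0,1]$ and tends to zero at zero. Substituting $t=y/\sqrt N$ gives

$$\frac{\Psi_N}{\sqrt N}=\int_0^{\sqrt N}\gamma\Big[\min\Big\{1,\frac{\mathrm{fat}(y/\sqrt N)}N\Big\}\Big]dy.$$

If $\mathrm{fat}(t)\le C_0t^{-2}$, the integrand is at most $\gamma\{\min(1,C_0y^{-2})\}$, which is integrable on $(0,\infty)$. If $\mathrm{fat}(t)=o(t^{-2})$, the integrand also tends to zero for each $y$, and dominated convergence applies. □

### A.4 Proof of Theorem 2

Let $\mathcal H_i$ be generated by all covariates and by the full observations on units $1,\dots,i$. The weight $w_i$ is determined by $\mathcal H_{i-1}$ and $Z_i$, and $\mathbb E[\varepsilon_i|\mathcal H_{i-1},Z_i]=0$. Hence the $w_i\varepsilon_i$ are martingale differences. By (3.1), (3.8) and (3.9),

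$$\sqrt N\|\hat\tau-\tau_N\|_2\le C\Delta_N+\sigma\{(V^*+C\Delta_N)^{1/2}+L/J\}. \tag{A.5}$$

This proves (a).

The variables $\{w_i-w^*(Z_i,X_i)\}\varepsilon_i$ are also martingale differences. By (3.10), their sum is $o_p(\sqrt N)$ when $e_N\to0$. Part (b) follows from (3.1), (3.8) and the central limit theorem. □

### A.5 Proof of Theorem 3

Consider any sequence of distributions in the model. Write $\sqrt n(\hat\tau_j-\tau)=T_j+\chi_j$, where

$$T_j=\frac1{\sqrt n}\sum_{i\text{ in group }j}\{w_i\varepsilon_i+\delta(X_i)-\tau\}.$$

By (A.3) and the proof of (3.8), $\mathbb E\sum_j\chi_j^2\le CJ^5\Psi_N^2/n=C\Delta_N^2$. Thus

$$\sum_{j=1}^J\chi_j^2=o_p(1). \tag{A.6}$$

The $T_j$ are independent and identically distributed with mean zero. Burkholder's inequality, applied separately to the two sums in $T_j$, shows that $\mathbb ET_j^4$ is bounded. The two sums are uncorrelated, because the first has mean zero given the covariates. Also $|w_q(z;e)|\ge1$, so $|w_i|\ge1/2$ for large $N$. Hence $V_N=\mathbb ET_j^2$ is bounded and at least $\sigma_0^2/4$.

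Since $J\to\infty$, Lyapunov's theorem gives $(JV_N)^{-1/2}\sum_jT_j\xrightarrow{d}N(0,1)$. By Chebyshev's inequality, the sample variance of the $T_j$ is $V_N+o_p(1)$. By (A.6) and the Cauchy–Schwarz inequality,

$$\sqrt N(\hat\tau-\tau)=J^{-1/2}\sum_jT_j+o_p(1),\qquad \hat V=V_N+o_p(1).$$

This proves the first claim. At a fixed distribution with $e_N\to0$, (3.10) gives $V_N\to V_{eff}$. □

### A.6 Proof of Theorem 4

The next lemma chooses the confounding within several types of unit so that, after pooling, the treatment carries no information about the outcome beyond that in the instrument.

**Lemma 4.** *Let Assumption 4 hold. Take finitely many $q^k\in\mathcal Q$, vectors $y^k=(y_0^k,y_1^k)^\top\in[-1,1]^2$, and probabilities $\lambda_k>0$. Let $0<\sigma_1<\sigma$, and put*

$$\bar q=\sum_k\lambda_kq^k,\qquad \mu(z)=\frac1{f_{\bar q}(z)}\sum_{k,d}\lambda_kq^k(z,d)y_d^k.$$

*There are $\rho\in(0,1]$ and laws $P_t^k$ of $(Z,D,Y)$, for $|t|\le\rho$, with $Y=\pm\sigma_1$ and the following properties.*

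*(i) $P_t^k$ comes from the causal model of Section 2. It has $(Z,D)\sim q^k$, $h=ty^k$ and $\mathbb E[\varepsilon^2|Z]\le\sigma^2$.*

*(ii) Under $P_t^k$, $\mathbb E[Y|Z,D]$ is proportional to $t$ and at most $\sigma_1/2$ in absolute value.*

*(iii) Under $\bar P_t=\sum_k\lambda_kP_t^k$, $\mathbb E[Y|Z,D]=t\mu(Z)$.*

*Proof.* Let $p_z^k=P_{q^k}(D=1|Z=z)$. Draw $Z$ from $f_{q^k}$. Independently, draw $U$ uniformly on $(0,1)$, and set $D=1\{U\le p_Z^k\}$. Let $G_k$ be a continuous piecewise linear function with $G_k(0)=G_k(1)=0$. Given $U$, and independently of $Z$, draw $Y(d)=\pm\sigma_1$ with mean $t\{y_d^k+G_k'(U)\}$.

The mean effect of $D$ does not vary with $U$, and $G_k'(U)$ has mean zero. So (i) and (ii) hold for small $\rho$, whatever the $G_k$. Under $\bar P_t$ we have $\mathbb E[Y|Z=z]=t\mu(z)$ and

$$\mathbb E[Y1\{Z=z,D=1\}]=t\sum_k\lambda_k\{q^k(z,1)y_1^k+f_{q^k}(z)G_k(p_z^k)\}. \tag{A.7}$$

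Suppose that $0<p_z^k<1$ for some $k$. Choose that one value $G_k(p_z^k)$ so that (A.7) equals $t\mu(z)\bar q(z,1)$, and set the other values for this $z$ to zero. This gives (iii) at $(z,1)$, and hence at $(z,0)$. The choices for $z=0$ and $z=1$ do not conflict, because $p_0^k\ne p_1^k$.

If there is no such $k$, Assumption 4 implies that the $p_z^k$ all equal $0$ or all equal $1$. Then $D$ is constant given $Z=z$, and (iii) holds already. □

**Proof of (a) and (b).** The upper bound in (b) is Theorem 2(a).

For the lower bounds, choose $\bar q=\sum_k\lambda_kq^k$ with $V(\bar q)=V^*(\mathcal Q)$. This is possible because $\mathrm{conv}\,\mathcal Q$ is compact. Let $\bar p=P_{\bar q}(D=1)$, and apply Lemma 4 with $y^k=(-\bar p,1-\bar p)^\top$ for every $k$. Then

$$\mu(z)=\delta^D_{\bar q}\{z-f_{\bar q}(1)\},\qquad \mathbb E_{\bar q}\,\mu(Z)^2=1/V^*(\mathcal Q).$$

Let $X$ be uniform on $K$ points. Assign each point an independent type $k$ with probability $\lambda_k$, and use the conditional law $P_t^k$ at that point. Every distribution so obtained belongs to the model, since $h$ is constant, and it has $\tau_N=\tau=t$.

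The sampled covariates are distinct with probability at least $1-N^2/K$. Given distinct covariates, and averaging over the types, the triples $(Z_i,D_i,Y_i)$ are independent draws from $\bar P_t$. Truncating an estimator to $[-\rho,\rho]$ does not increase its loss here. Letting $K\to\infty$ therefore shows that $R_N$ is at least the minimax risk for estimating $t\in[-\rho,\rho]$ from $N$ draws of $\bar P_t$.

In case (a), $\mu=0$. Then $\bar P_t$ does not depend on $t$, and $R_N\ge\rho^2$.

In case (b), the Fisher information of $\bar P_t$ is $I(t)=\mathbb E_{\bar q}[\mu^2/(\sigma_1^2-t^2\mu^2)]$. Apply the van Trees inequality (Gill and Levit (1995)) with the squared-cosine prior on $[-\rho',\rho']$, where $\rho'\le\rho$. It gives

$$R_N\ge\Big\{N\sup_{|t|\le\rho'}I(t)+\pi^2/\rho'^2\Big\}^{-1}.$$

Let $N\to\infty$, then $\rho'\to0$, and then $\sigma_1\to\sigma$. We obtain $\liminf NR_N\ge\sigma^2V^*(\mathcal Q)$.

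**Proof of (c).** Sufficiency follows from (A.5) with $J=1$.

For necessity, take $q^1,q^2\in\mathcal Q$ with different values of $(f_q(1),\delta_q^D)$. Then $\zeta=w_{q^1}(\cdot\,;e)-w_{q^2}(\cdot\,;e)$ is a nonzero vector in $\mathbb R^2$. Put $y^1=c_1M_{q^1}^{-1}\zeta$ and $y^2=-c_1M_{q^2}^{-1}\zeta$, where $c_1>0$ is small enough that both lie in $[-1,1]^2$. Apply Lemma 4 with $\lambda_1=\lambda_2=1/2$. Then $\mu=0$, and (3.2) gives

$$\bar y:=e^\top(y^1+y^2)/2=c_1\|\zeta\|^2/2>0.$$

Suppose that $K\le\mathrm{fat}(t)$, and let $X$ be uniform on $K$ points at which $\mathcal F$ realizes $[-t,t]^K$. Assign independent types to the points as before. Define two priors by using $P^k_{\rho t}$ or $P^k_{-\rho t}$ at each point of type $k$. Both priors are supported on the model, and under them

$$\tau=\pm\rho t\{\bar y+O_p(K^{-1/2})\}.$$

Given the covariates, the data at different points are independent under either prior. A point observed once has the same law under both, by Lemma 4(iii). For a point observed $m\ge2$ times, the squared Hellinger distance is at most $Cmt^2$, by Lemma 4(ii) and convexity. The expected number of observations at repeated points is at most $N^2/K$. The squared Hellinger distance between the two laws of the sample is therefore at most $Ct^2N^2/K$.

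Fix an integer $a\ge1$, and take $K=aN$ and $t^2=c_0a/N$. For a small constant $c_0$ that does not depend on $a$, the total variation distance is at most $1/2$. Hence, if $N$ is large and $aN\le\mathrm{fat}(t)$, every estimator of $\tau$ has worst-case mean squared error at least $c_2a/N$. Here $c_2>0$ does not depend on $a$. It follows that $NR_N\ge c_2a/2-4$.

If $\mathrm{fat}(t)\ne O(t^{-2})$, there are arbitrarily small $t_0$ with $t_0^2\,\mathrm{fat}(t_0)\ge2c_0a^2$. For $N=\lceil c_0a/t_0^2\rceil$ we have $t\le t_0$ and $aN\le\mathrm{fat}(t_0)\le\mathrm{fat}(t)$. So the last bound holds for infinitely many $N$. Since $a$ is arbitrary, $\limsup NR_N=\infty$. □

### A.7 Proof of Corollary 1

Consider a mixture $\bar q=\sum_k\lambda_kq^k$ of laws in $\mathcal Q$. Write $f_k=f_{q^k}(1)$, $\bar f=f_{\bar q}(1)$ and $m=\bar f(1-\bar f)\le1/4$. Since $(1-p_1^k)+p_0^k\le1-c$,

$$1-\delta^D_{\bar q}=\sum_k\lambda_k\Big\{\frac{f_k}{\bar f}(1-p_1^k)+\frac{1-f_k}{1-\bar f}p_0^k\Big\}\le(1-c)\Big[2-\sum_k\lambda_k\min\Big\{\frac{f_k}{\bar f},\frac{1-f_k}{1-\bar f}\Big\}\Big].$$

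The minimum is concave in $f_k$. It equals $\eta/\bar f$ at $f_k=\eta$, and $\eta/(1-\bar f)$ at $f_k=1-\eta$. Bounding it below by its chord shows that the last sum is at least $\eta\{(1-\eta)/m-2\}/(1-2\eta)$. Hence

$$\delta^D_{\bar q}\ge\alpha_1+\frac{\alpha_2}m,\qquad \alpha_1=1-\frac{2(1-c)(1-\eta)}{1-2\eta},\qquad \alpha_2=\frac{(1-c)\eta(1-\eta)}{1-2\eta}.$$

The right side is at least $\alpha_1+4\alpha_2=1-2(1-\eta)(1-c)$. The two-type mixture described in Section 5 attains this value, with $m=1/4$.

If the value is positive, then $V^*(\mathcal Q)<\infty$. If it is not, the segment from that mixture to any law in $\mathcal Q$ contains a law with zero first stage.

Finally, $c\le1/2$ implies $\alpha_1\le0$. The lower bound $\alpha_1\sqrt m+\alpha_2/\sqrt m$ on $\sqrt m\,\delta^D_{\bar q}$ is then smallest at $m=1/4$, which gives the formula for $V^*(\mathcal Q)$. □

### A.8 Proof of Theorem 5

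Consider any sequence of distributions in the model. For matrices, $\|\cdot\|_\infty$ denotes the largest absolute entry.

**Balance.** Jensen's inequality for the logarithm and Hoeffding's lemma give (3.3). Let $S_j$ be the sum of the $m_i$ in group $j$. Since $\|S_j\|_\infty\le U_n$, Lemma 1 yields

$$\mathbb E\|S_j\|_\infty\le B\sqrt{2n\log(2k)}. \tag{A.8}$$

Let $\Gamma=N^{-1}\sum_i(W_iA_i^\top)\otimes u_iu_i^\top$. Combining (A.8) with Hoeffding's inequality for the sample Gram matrix gives

$$\|\Gamma-I_2\otimes\Sigma\|_\infty=O_p\big(\sqrt{\log p/n}\big)=o_p(1/s).$$

**Error of $\hat\beta$.** At $b=\beta$, each coordinate in (6.1) is an average of martingale differences bounded by $L\sigma$. By Azuma's inequality, $\beta$ is feasible with probability at least $1-1/p$.

On that event put $\Lambda=\hat\beta-\beta$. Then $\|\Gamma\Lambda\|_\infty\le2\nu$. Also, $\|\hat\beta\|_1\le\|\beta\|_1$ implies $\|\Lambda\|_1^2\le4s\|\Lambda\|^2$. Therefore

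$$\frac{\phi\|\Lambda\|_1^2}{4s}\le\Lambda^\top(I_2\otimes\Sigma)\Lambda\le2\nu\|\Lambda\|_1+\|\Gamma-I_2\otimes\Sigma\|_\infty\|\Lambda\|_1^2.$$

Hence $\|\Lambda\|_1\le16s\nu/\phi$ with probability tending to one.

**The remainder.** With $T_j$ as in Section A.5, we have $\sqrt n(\hat\tau_j-\tau)=T_j+\chi_j$, where

$$\chi_j=-\frac1{\sqrt n}\sum_{i\text{ in group }j}\{(w_iA_i-e)\otimes u_i\}^\top\Lambda.$$

Note that $(w_iA_i-e)^\top=e^\top(W_iA_i^\top-I_2)$ and that $u_i$ contains the constant. Thus $|\chi_j|\le2\|S_j\|_\infty\|\Lambda\|_1/\sqrt n$. By (A.8),

$$\sum_j|\chi_j|=O_p(Js\log p/\sqrt N)=o_p(1).$$

So (A.6) holds, and the rest of Section A.5 gives the rate and the normal limit.

Finally, (A.8) applied to the last coordinate of $m_i$ replaces (A.4). As in the proof of (3.10),

$$\frac1N\sum_i\mathbb E\{w_i-w^*(Z_i,X_i)\}^2\le C\big(e_N^2+\sqrt{\log p/n}\big).$$

If $e_N\to0$, the martingale argument of Section A.4 gives the stated expansion. □
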